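\documentclass[12pt]{article}
\usepackage{amsmath,amssymb,amsthm}
\allowdisplaybreaks
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}
\newtheorem{assumption}{Assumption}
\newcommand{\sgn}{\operatorname{sgn}}
\newcommand{\supp}{\operatorname{supp}}
\newcommand{\F}{\mathcal F}
\newcommand{\tX}{\tilde X}
\begin{document}

\title{Optimal Rates for the Sample-Selection Intercept with Many Spherical Instruments and No First Stage}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Estimators of the intercept of a semiparametric sample-selection model usually begin by locating individuals who are almost certain to be selected. This cannot generally be done when instruments far outnumber observations. This paper proposes a weighted least-squares estimator whose weights depend only on the lengths of the instrument vectors. Suppose that the instruments are spherically distributed and independent of the covariates and errors, that their length satisfies a spread condition, and that the selection error obeys a two-sided power-tail bound of known order $p$. Then, with any number $l\ge p+5$ of instruments, the estimator attains the minimax rate of the problem in which the selection index is \emph{known}, whenever that rate tends to zero. Two results for normal scale mixtures with $l\ge n^{1+\eta}$ show the limits of this phenomenon. Under power tails, uniformly consistent estimation is possible if and only if the squares of the support points of the scale have an infinite sum. Under Gaussian tails, when the scale has a density bounded below on a compact interval supporting it, the minimax exponent is half a ratio of two elliptic integrals. It is positive, but smaller than the exponent with a known index.
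\end{abstract}

\noindent JEL \emph{Classification:} C14, C34, C55

\section{Introduction}

The subject of this paper is the intercept $\theta_0$ of the selection model (Heckman 1979)
\begin{align}
Y^*&=\theta_0+X^\top\beta_0+U,\label{outcome}\\
D&=1\{Z^\top\gamma_0\ge V\},\\
Y&=DY^*.\label{obs}
\end{align}
The data are $n$ copies of $(D,X,Z,Y)$. The covariates $X$ have fixed dimension, and any effect they have on selection is absorbed in $V$. The instrument vector $Z$ has dimension $l$, which may grow with $n$ at any speed. The intercept is needed whenever levels are compared across groups, as in wage decompositions and average treatment effects.

Without parametric or symmetry restrictions on the errors, $\theta_0$ is identified ``at infinity'' (Chamberlain 1986), from individuals whose index $Z^\top\gamma_0$ is so large that selection is nearly certain. Heckman (1990) and Andrews and Schafgans (1998) average over observations with a large fitted index. Lewbel (2007) relies on a designated regressor with large support. Khan and Tamer (2010) explain why rates in such problems depend on tails.

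Goh (2018) raises the question of the optimal rate. Starting from a $\sqrt n$-consistent estimate of $\gamma_0$, he regresses locally on the rank of the fitted index, and argues for the rate $n^{-p/(2p+1)}$ when the regression function has $p$ derivatives at the top rank. Pan (2023) and Arulampalam, Corradi and Gutknecht (2023) develop related boundary estimators. Smoothness at the top rank is itself a tail restriction. With correlated standard normal errors and an $N(0,\alpha)$ index, for example, the selection bias at rank $1-u$ has magnitude $u^{\alpha+o(1)}$. I therefore impose tail conditions directly.

All of these methods need to know which individuals are near infinity. Goh's normal simulation design shows why that can be demanding. It spreads the index over $l$ instruments, each with a coefficient of order $l^{-1/2}$. If $l/n\to\infty$ and the direction of $\gamma_0$ is unrestricted, the selection data cannot produce a fitted index whose correlation with the true one stays away from zero.

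This paper shows that the individuals near infinity need not be located. The length of $Z$ reveals how dispersed an individual's index is, although not its value. Suppose that the index is $N(0,r_0^2)$ in one group and $N(0,r_1^2)$ in another, with $r_1>r_0$. Weight the groups in the ratio $-r_0:r_1$. The weighted density of the index is then proportional to $\phi(v/r_1)-\phi(v/r_0)$, which is nonnegative and vanishes at the origin. Moderate values of the index have partly cancelled, and higher differences push the remaining mass further out. The main results say how much this device can achieve.

\begin{enumerate}
\item \emph{With power tails, the first stage does not affect the rate.} Let $Z$ be spherical and independent of $(X,U,V)$, let $V$ obey a two-sided tail bound of order $p$, and let $l\ge p+5$. If $\|Z\|$ satisfies a spread condition, the new estimator attains the optimal rate for known $\gamma_0$, whenever that rate tends to zero (Theorems~\ref{lower} and~\ref{upper}). For multivariate Cauchy instruments the rate is $n^{-p/(2p+1)}$, with no smoothness assumption. Sphericity can be dropped if $\gamma_0$ is a normal random effect and an observable eigenvalue stays bounded.
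\item \emph{There is an exact criterion for consistency.} Let $Z$ be a normal scale mixture with mixing law $H$, and let $l\ge n^{1+\eta}$ for some $\eta>0$. Over the same power-tail class, a uniformly consistent estimator exists if and only if $\sum_{r\in\supp H}r^2=\infty$ (Theorem~\ref{muntz}). Normal instruments fail this test, while any continuously distributed scale passes it.
\item \emph{With Gaussian tails, the first stage has an exact price.} In the setting of the second result, let $H$ be supported on a compact interval of positive scales, with a density bounded below there. Under a Gaussian tail bound the optimal rate is a power of $n$, and Theorem~\ref{gauss} gives its exponent.
\end{enumerate}

Earlier work with many regressors addresses different regimes. Zhu (2014) estimates slopes in selection models under sparsity. Cattaneo, Jansson and Ma (2019) treat marginal treatment effects with a number of covariates of order $\sqrt n$. With $l$ proportional to $n$, Celentano and Wainwright (2023) and Chen, Liu and Mukherjee (2024) estimate a mean when selection is on observables. In the same regime Sawaya, Uematsu and Imaizumi (2024) recover a single-index link on compact intervals by deconvolving a fitted index. Here selection is endogenous, no sparsity is assumed, and no index is fitted.

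Several ingredients are classical. Elliptical symmetry has long been used to estimate slopes up to scale (Ruud 1986; Li and Duan 1989), and first-stage heteroskedasticity has served as an instrument (Lewbel 2012). Extrapolation in a variance underlies the SIMEX method of Cook and Stefanski (1994). That differentiating a radial function shifts its dimension by two goes back at least to Matheron (1965). Theorem~\ref{muntz} adapts the complex-analytic proof of the M\"untz--Sz\'asz theorem (Rudin 1987, ch.~15). Theorem~\ref{gauss} uses rational functions of Zolotarev type (Saff and Totik 1997); see Polyanskiy and Wu (2019) for other minimax rates derived by complex analysis. To my knowledge, the estimator and the three results above are new.

Section~\ref{est} defines the estimator and gives its exact bias. Section~\ref{opt} establishes rate optimality, and Section~\ref{limits} treats the cases in which the first stage matters. Section~\ref{concl} concludes. Proofs are in the appendix.

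\section{The New Estimator}\label{est}

Write $\tX=(1,X^\top)^\top$ and $Q=E[\tX\tX^\top]$. Fix $B\ge3$ and a law of $X$ such that $\|\tX\|\le B$ and the eigenvalues of $Q$ are at least $1/B$. Except in Theorem~\ref{gauss}, the tail function below is $\tau(v)=v^{-p}$ for a known real $p>0$.

\begin{assumption}\label{a1}
The vectors $(X_i,U_i,V_i,Z_i)$ are iid, and $Z$ is independent of $(X,U,V)$. Moreover $E[U|X]=0$, $E[U^2]\le B^2$, and
\begin{equation}\label{tail}
E\big[(1+|U|)1\{|V|\ge v\}\big]\le B\tau(v)\quad\text{for all }v>0.
\end{equation}
\end{assumption}

The dependence between $U$ and $V$ is otherwise unrestricted, and neither needs a density. Condition (\ref{tail}) holds with $\tau(v)=v^{-p}$ if $E[(1+|U|)|V|^p]\le B$.

\begin{assumption}\label{a2}
$l\ge2$, $P[Z=0]=0$, and one of the following holds.
\begin{enumerate}
\item[(a)] The law of $Z$ is invariant under orthogonal transformations, and $\gamma_0$ is an arbitrary unit vector.
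\item[(b)] The law of $Z$ is arbitrary, and $\gamma_0\sim N(0,I_l/l)$ is drawn independently of all $(X_i,U_i,V_i,Z_i)$. Probabilities include this draw.
\end{enumerate}
\end{assumption}

Case (a) covers elliptical instruments with known centre and shape, after a linear transformation. Case (b) is a random-effects first stage in the spirit of Chamberlain and Imbens (2004).

Put $R_i=\|Z_i\|/\sqrt l$ and $\xi_i=Z_i^\top\gamma_0/R_i$. In case (a), let $\F=\sigma(R_1,\dots,R_n)$ and $\lambda=1$. Given $\F$, the $\xi_i$ are iid copies of one coordinate of a uniform point on the sphere of radius $\sqrt l$. In case (b), let $\F=\sigma(Z_1,\dots,Z_n)$. Given $\F$, the $\xi_i$ are jointly normal, with mean zero and covariances $\Gamma_{ij}=Z_i^\top Z_j/(\|Z_i\|\|Z_j\|)$. In this case $\lambda$ denotes the largest eigenvalue of $\Gamma$.

For a threshold $b>0$ and an integer $k\ge1$, let $w=w(b,k)\in\mathbb R^n$ be the vector of least Euclidean norm such that $w_i=0$ whenever $R_i<b$, and
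\begin{equation}\label{constraints}
\sum_i w_i=2,\qquad \sum_i w_iR_i^{-(2j-1)}=0\quad(j=1,\dots,k).
\end{equation}
These are twice the weights that produce the intercept in a regression on a constant and the first $k$ odd powers of $1/R$. Call $(b,k)$ \emph{admissible} if at least $k+1$ distinct radii are $\ge b$, if $2k\ge p$, and, in case (a), if $2k\le l-3$. The estimator is weighted least squares on the selected sample:
\begin{equation}\label{estimator}
\hat\theta_n=e_1^\top\hat Q^{-1}\sum_i w_i\tX_iY_i,\qquad \hat Q=\sum_i w_iD_i\tX_i\tX_i^\top ,
\end{equation}
where $e_1=(1,0,\dots,0)^\top$.

The expected weight received by individuals with $V=v$ is
\begin{equation}\label{kappa}
\kappa(v)=\sum_i w_i\,P[Z_i^\top\gamma_0\ge v\mid\F].
\end{equation}
There would be no selection bias if $\kappa$ were identically one. Let $T_k$ denote the length of the first $2k+1$ coordinates of a uniform point on the sphere of radius $\sqrt l$ in case (a), and a $\chi_{2k+1}$ variable in case (b).

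\begin{theorem}\label{exact}
Let Assumption~\ref{a2} hold and let $(b,k)$ be admissible. Given $\F$, there is a random variable $\bar R\ge b$, independent of $T_k$, such that
\[
\kappa(v)=1-\sgn(v)\,P[\bar RT_k\le|v|]\quad\text{for all }v.
\]
\end{theorem}

The weights have both signs and do not involve $\gamma_0$. Nevertheless, they act exactly as if one copy of the population had been assigned the index $\bar RT_k$ and another the index $-\bar RT_k$. When $b\sqrt k$ is large, nearly all of the first copy is selected and nearly none of the second.

Let $c_k=E[\chi_{2k+1}^{-p}]$. Choose an admissible $(b,k)$, with $b$ among the observed radii, that attains
\begin{equation}\label{choice}
\hat\varrho_n=\min_{b,k}\big\{c_kb^{-p}+\lambda^{1/2}\|w(b,k)\|\big\}.
\end{equation}
This rule balances worst-case bias against variance, as in Armstrong and Koles\'ar (2018). It requires no knowledge of the law of $R$. If no pair is admissible or $\hat Q$ is singular, set $\hat\theta_n=0$ and take the interval below to be $\mathbb R$.

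\begin{corollary}\label{ci}
Under Assumptions~\ref{a1} and~\ref{a2} with $\tau(v)=v^{-p}$, the interval
$\hat\theta_n\pm\alpha^{-1/2}B^2\hat\varrho_n\|\hat Q^{-1}e_1\|$
contains $\theta_0$ with probability at least $1-\alpha$, for every $n$ and $l$.
\end{corollary}

\section{Rate Optimality}\label{opt}

Fix a sequence of dimensions $l=l_n$ and laws of $Z$. Let $\Psi_n$ be the set of models (\ref{outcome})--(\ref{obs}) that satisfy Assumption~\ref{a1} and the chosen case of Assumption~\ref{a2}. The coefficients $\theta_0$ and $\beta_0$ are unrestricted. Adapting Stone (1980), call $\delta_n$ a \emph{bound} on the rate if
\begin{equation}\label{bound}
\lim_{s\to0}\liminf_{n\to\infty}\inf_{\tilde\theta_n}\sup_{\Psi_n}P\big[|\tilde\theta_n-\theta_0|>s\delta_n\big]=1.
\end{equation}
Say that $\tilde\theta_n$ \emph{achieves} $\delta_n$ if
\begin{equation}\label{ach}
\lim_{s\to\infty}\limsup_{n\to\infty}\sup_{\Psi_n}P\big[|\tilde\theta_n-\theta_0|>s\delta_n\big]=0.
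\end{equation}

Let $t_n$ be the unique positive solution of
\begin{equation}\label{rate}
nP[Z^\top\gamma_0>t]=t^{2p},\qquad\text{and put }\varrho_n=t_n^{-p}.
\end{equation}
If $\gamma_0$ were known, trimming the index at $t_n$ would balance bias and standard deviation at the level $\varrho_n$. No estimator does better.

\begin{theorem}\label{lower}
Under Assumptions~\ref{a1} and~\ref{a2} with $\tau(v)=v^{-p}$, suppose that $\varrho_n\to0$. Then $\varrho_n$ is a bound on the rate, even for estimators that are given $\gamma_0$, $\beta_0$ and the law of $V$.
\end{theorem}

To reach this bound without $\gamma_0$, the radii must be spread out.

\begin{assumption}\label{a3}
There is a constant $c_0\in(0,1)$, not depending on $n$, with the following property. For every $r>0$ there is a $b\ge c_0r$ such that
\[
P[R\in A]\ge c_0\,P[R\ge r]\,|A|/b\quad\text{for all intervals }A\subset[b,(1+c_0)b].
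\]
\end{assumption}

A fixed bounded law of $R$ satisfies this if it has a density bounded below on some interval, however short. A fixed unbounded law satisfies it if its density is eventually nonincreasing and $\limsup_{r\to\infty}P[R\ge2r]/P[R\ge r]<1$; take $b=r/2$ for large $r$. Normal instruments with $l\to\infty$ violate it, because $R$ then concentrates at a point.

\begin{theorem}\label{upper}
Under Assumptions~\ref{a1}--\ref{a3} with $\tau(v)=v^{-p}$, suppose that $l\ge p+5$ and $\varrho_n\to0$. In case (b), suppose also that $\lambda=O_p(1)$. Then the estimator defined by (\ref{estimator}) and (\ref{choice}) achieves $\varrho_n$. The interval of Corollary~\ref{ci} has length $O_p(\varrho_n)$, uniformly over $\Psi_n$.
\end{theorem}

There is no upper limit on $l$. In case (b), $\lambda\le1+\|\Gamma-I\|_F$, so the eigenvalue condition holds if, for instance, $n^2E[\Gamma_{12}^2]=O(1)$.

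Two examples show the range of the theorem. If $Z$ is multivariate $t$ with $\nu$ degrees of freedom, the density of $R$ has order $r^{-\nu-1}$ on $r\ge1$, uniformly in $l$. Assumption~\ref{a3} holds and $\varrho_n\asymp n^{-p/(2p+\nu)}$. If instead $R$ is uniform on $[1,1.01]$ and $l\ge\log n$, then $\varrho_n\asymp(\log n)^{-p/2}$. Here no instrument vector is unusually long, and the rate is attained by letting $k$ grow like $\log n$.

Independence of $X$ and $Z$ is what allows $\beta_0$ to be estimated along with $\theta_0$. It can be replaced by the customary assumption that a $\sqrt n$-consistent $\hat\beta$ is available, provided that $E\|X\|^2$ is bounded and $Z$ is independent of $(U,V)$. Apply the estimator without covariates to $Y-DX^\top\hat\beta$. By Cauchy--Schwarz, its numerator changes by at most $\|\hat\beta-\beta_0\|\,\|w\|(\sum_i\|X_i\|^2)^{1/2}=O_p(\varrho_n)$.

\section{When the First Stage Matters}\label{limits}

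Theorem~\ref{upper} uses both the spread of the radii and the power form of the tail bound. This section shows that neither can simply be dropped.

\begin{assumption}\label{a4}
$Z=\sigma\zeta$, where $\zeta\sim N(0,I_l)$ is independent of $\sigma$, and $\sigma$ has a fixed law $H$ on $(0,\infty)$. The vector $\gamma_0$ is an arbitrary unit vector, and $l\ge n^{1+\eta}$ for some $\eta>0$.
\end{assumption}

This is a special case of Assumption~\ref{a2}(a). With $\gamma_0$ known, trimming gives a uniformly consistent estimator for every $H$.

\begin{theorem}\label{muntz}
Under Assumptions~\ref{a1} and~\ref{a4} with $\tau(v)=v^{-p}$, an estimator of $\theta_0$ that is consistent uniformly over $\Psi_n$ exists if and only if
\begin{equation}\label{criterion}
\sum_{r\in\supp H}r^2=\infty.
\end{equation}
If (\ref{criterion}) holds, there is such an estimator of the form (\ref{estimator}), with weights that use the data only through the radii. If it fails, the constant sequence $\delta_n=1$ is a bound on the rate.
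\end{theorem}

An uncountable support makes the sum infinite. Normal instruments and finite scale mixtures of them fail the criterion. A scale supported on $\{j^{-d}:j\ge1\}$, with $d>0$, satisfies it exactly when $d\le1/2$, whatever the probabilities of these points.

Next consider Gaussian tails, which include the probit model. For $a>0$ and $0<r_1<r_2<\infty$, put $A_1=a+r_2^{-2}$, $A_2=a+r_1^{-2}$ and
\begin{equation}\label{exponent}
\rho^*=\frac12\,
\frac{\int_0^a\{(A_1^2-y^2)(A_2^2-y^2)\}^{-1/2}\,dy}
{\int_0^{A_1}\{(A_1^2-y^2)(A_2^2-y^2)\}^{-1/2}\,dy}.
\end{equation}

\begin{theorem}\label{gauss}
Let Assumptions~\ref{a1} and~\ref{a4} hold with $\tau(v)=e^{-av^2/2}$. Let $H$ be supported on $[r_1,r_2]$, with a density bounded away from zero there. Then, for every $\epsilon>0$, $n^{-\rho^*-\epsilon}$ is a bound on the rate. The rate $n^{-\rho^*+\epsilon}$ is achieved by an estimator of the form (\ref{estimator}) whose weights depend only on the radii and on $(a,r_1,r_2)$.
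\end{theorem}

With $\gamma_0$ known, trimming at $t$ has bias $O(e^{-at^2/2})$ and retains a fraction $\exp\{-(1+o(1))t^2/(2r_2^2)\}$ of the sample. It therefore attains the exponent $a/(2a+r_2^{-2})$. The integrand in (\ref{exponent}) is increasing, so
\[
0<\rho^*<\frac a{2A_1}<\frac a{2a+r_2^{-2}}.
\]
As $r_1\uparrow r_2$ the instruments become normal and $\rho^*\to0$. As $r_1\downarrow0$, $\rho^*\to\pi^{-1}\arcsin(a/A_1)$. For $a=r_2=1$ this limit is $1/6$, against $1/3$ with a known index.

\section{Conclusion}\label{concl}

Identification at infinity requires that some individuals be almost certain of selection. It does not always require knowing who they are. For spherical instruments with well-spread lengths and a power-tail bound on the selection error, weights based on length alone attain the optimal rate for a known index. For normal scale mixtures with $l\ge n^{1+\eta}$, Theorems~\ref{muntz} and~\ref{gauss} determine when consistency survives under power tails, and what is lost under Gaussian tails.

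The results have limits. The tail bound is two-sided and its order is taken as known, whereas trimming on a known index needs only the upper tail. Optimality concerns rates, and the constants can be large when the radii vary little. For nonspherical instruments the guarantees hold on average over $\gamma_0$, not for every $\gamma_0$.

\appendix
\section{Appendix}

Positive constants $c,C$ may change from line to line. They do not depend on $n$, $l$, $k$ or the member of $\Psi_n$. Two facts about the spherical coordinate $\xi$ are used. First, $P[\xi>y]\le e^{-y^2/2}$ for $y\ge0$ (Ball 1997, Lemma~2.2), as is also true of a standard normal variable. Second, its total variation distance from $N(0,1)$ is $O(1/l)$ (Diaconis and Freedman 1987).

\subsection{Proofs of Theorem~\ref{exact} and Corollary~\ref{ci}}

First solve (\ref{constraints}) using only $k+1$ observations with distinct radii $R_0,\dots,R_k\ge b$. Put $s_i=R_i^{-2}$, and write
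\[
[h]=\sum_i\frac{h(s_i)}{\prod_{j\ne i}(s_i-s_j)}
\]
for the divided difference of $h$. If $h^{(k-1)}$ is absolutely continuous, the Hermite--Genocchi formula gives $[h]=E[h^{(k)}(\bar s)]/k!$. Here $\bar s\le b^{-2}$ is a uniformly random convex combination of the $s_i$. In particular, $[s^{-1/2}]$ has sign $(-1)^k$, and
\begin{equation}\label{dd}
\big|[s^{-1/2}]\big|\ge\binom{2k}k4^{-k}b^{2k+1}\ge\frac{b^{2k+1}}{2k+1}.
\end{equation}
The last $k$ constraints say that the vector $(w_i/R_i)$ annihilates polynomials in $s$ of degree less than $k$. The unique solution of (\ref{constraints}) is therefore
\begin{equation}\label{basic}
w_i=\frac{2R_i}{[s^{-1/2}]\prod_{j\ne i}(s_i-s_j)}.
\end{equation}

Write the density of $\xi$ at $y$ as $f(y^2)$. Then $f(z)\propto(1-z/l)_+^{(l-3)/2}$ in case (a), and $f(z)\propto e^{-z/2}$ in case (b). Admissibility ensures that $f^{(k-1)}$ is absolutely continuous and that $(-1)^kf^{(k)}\ge0$. Hence
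\[
-\kappa'(v)=\sum_i\frac{w_i}{R_i}f(s_iv^2)=\frac{2v^{2k}E[f^{(k)}(\bar sv^2)]}{k!\,[s^{-1/2}]}\ge0.
\]
This function is even and has integral $\sum_iw_i=2$. On $y>0$, the function $y^{2k}|f^{(k)}(y^2)|$ is proportional to the density of $T_k$. Thus the restriction of $-\kappa'$ to $v>0$ is a probability mixture of the densities of $s^{-1/2}T_k$ with $s^{-1/2}\ge b$. Since $\kappa(0)=1$, the theorem holds for the weights (\ref{basic}).

The least-norm solution of a linear system of full row rank is a convex combination of the solutions of its nonsingular square subsystems. The coefficients are proportional to the squared determinants. This is Jacobi's consequence of the Cauchy--Binet formula; see Ben-Tal and Teboulle (1990) for the transposed form. Here those solutions are exactly the vectors (\ref{basic}). The representation is preserved by mixing, which proves Theorem~\ref{exact}. \qed

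\begin{lemma}\label{moments}
Let Assumptions~\ref{a1} and~\ref{a2} hold. For any $\F$-measurable weights define $\kappa$ by (\ref{kappa}), and put
\[
\Delta=B^{-1}E\big[(1+|U|)\,|\kappa(V)-1|\,\big|\,\F\big]+\lambda^{1/2}\|w\|.
\]
Then
\[
E\Big[\big\|\textstyle\sum_iw_iD_i\tX_iU_i\big\|^2\,\Big|\,\F\Big]\le B^4\Delta^2,\qquad
E\big[\|\hat Q-Q\|_F^2\,\big|\,\F\big]\le B^6\Delta^2.
\]
If $\Delta=O_p(\delta_n)$ uniformly and $\delta_n\to0$, the estimator (\ref{estimator}) achieves $\delta_n$.
\end{lemma}

\begin{proof}
Work conditionally on $\F$, and let $g=g(X,U,V)$ be square integrable. By independence, $\sum_iw_iD_ig_i$ has mean $E[g\kappa(V)]$. Its variance is at most $\lambda\|w\|^2E[g^2]$. This is immediate in case (a).

In case (b), the Schur product theorem shows that $\lambda I-\Gamma^{\circ j}=(\lambda I-\Gamma)\circ\Gamma^{\circ(j-1)}$ is positive semidefinite for $j\ge1$. Hermite expansion then gives $\operatorname{Var}\sum_ih_i(\xi_i)\le\lambda\sum_i\operatorname{Var}h_i(\xi_i)$ for square-integrable $h_i$. Apply this to the means of the summands given $\gamma_0$. The summands are independent given $\gamma_0$ and $\lambda\ge1$, so the variance bound follows.

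Taking for $g$ the entries of $\tX U$ and $\tX\tX^\top$ gives both inequalities. The last claim follows from Markov's inequality and the identity
$\hat\theta_n-\theta_0=e_1^\top\hat Q^{-1}\sum_iw_iD_i\tX_iU_i$.
\end{proof}

For the weights $w(b,k)$, Theorem~\ref{exact} and (\ref{tail}) bound the first term of $\Delta$ by $b^{-p}E[T_k^{-p}]$. In case (a), $\chi_{2k+1}$ has the law of $T_k\chi_l/\sqrt l$ with independent factors, and $E[(\chi_l/\sqrt l)^{-p}]\ge1$ by Jensen's inequality. So $E[T_k^{-p}]\le c_k$ in both cases. The choice (\ref{choice}) is $\F$-measurable and gives $\Delta\le\hat\varrho_n$. Corollary~\ref{ci} follows from Lemma~\ref{moments} and Markov's inequality. \qed

\subsection{Proof of Theorem~\ref{lower}}

All lower bounds use models with $\beta_0=0$, $Y^*\in\{-1,1\}$, and $(Y^*,V)$ independent of $X$. Then $\theta_0=E[Y^*]$ and $|U|\le2$. Assumption~\ref{a1} therefore holds as soon as $P[|V|\ge v]\le\tau(v)$ for all $v>0$. The Kullback--Leibler divergence of a random sign with mean $z$ from a fair sign is at most $z^2$.

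The following testing argument is used throughout. Let the data law $P_u$ have intercept $u\delta$, and suppose that it is within total variation $\epsilon$ of $P_0$ for $0\le u\le u_0$. For any estimator, the events $\{|\tilde\theta_n-u\delta|\le u_0\delta/(3N)\}$ with $u=u_0/N,2u_0/N,\dots,u_0$ are disjoint. One of them has $P_0$-probability at most $1/N$. Hence
\begin{equation}\label{testing}
\sup_uP_u\big[|\tilde\theta_n-\theta_0|>u_0\delta/(3N)\big]\ge1-1/N-\epsilon.
\end{equation}

Now let $V=t_n$ with probability $\varrho_n$, and $V=0$ otherwise. Let $Y^*$ have conditional mean $u\in[0,1]$ when $V=t_n$, and zero when $V=0$. These models lie in $\Psi_n$, share the law of $V$, and have $\theta_0=u\varrho_n$. The law of an observation depends on $u$ only if its index is at least $t_n$. In that event $D=1$ and $Y$ has mean $u\varrho_n$. So, with $\gamma_0$ revealed,
\[
KL(P_u\|P_0)\le nP[Z^\top\gamma_0>t_n]\,u^2\varrho_n^2=u^2.
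\]
By Pinsker's inequality, (\ref{testing}) holds with $u_0=\epsilon$ and $\delta=\varrho_n$. Let $N\to\infty$ and $\epsilon\to0$. \qed

\subsection{Proof of Theorem~\ref{upper}}

By Lemma~\ref{moments} and the bound $\Delta\le\hat\varrho_n$, it suffices to show that $\hat\varrho_n=O_p(\varrho_n)$. Since $R$ and $\xi$ are independent,
\[
P[R\xi>t_n]\le\sum_{j\ge1}e^{-(j-1)^2/2}P[R\ge t_n/j].
\]
In case (a) the sum can be restricted to $j\le\sqrt l+1$. The series $\sum_je^{-(j-1)^2/2+j^2/4}$ converges. By (\ref{rate}), some $j$ in the range of summation therefore satisfies
\begin{equation}\label{count}
N:=nP[R\ge t_n/j]\ge c\,e^{j^2/4}\varrho_n^{-2}.
\end{equation}
Take $b\ge c_0t_n/j$ from Assumption~\ref{a3}, and set
\[
k=\max\{\lceil p/2\rceil,\lfloor\epsilon_0j^2\rfloor\},
\]
where the constant $\epsilon_0\le1/20$ is fixed below. In case (a) we have $j^2\le4l$ and $l\ge p+5$, so $2k\le l-3$. Also $k\ge\epsilon_0j^2/2$ and $c_k\le Ck^{-p/2}$. Hence
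\[
c_kb^{-p}\le Ct_n^{-p}=C\varrho_n.
\]

It remains to bound $\|w\|$. Divide $[b,(1+c_0)b]$ into $2k+1$ equal cells and keep the $k+1$ alternate ones. Each has expected count at least $c_0^2N/(2k+1)$. By Chebyshev's inequality, each contains at least half that many observations, except on an event of probability at most $Ck^2/N\le C\varrho_n^2$. Off this event there are at least $cN/k$ disjoint tuples of observations, each with one member in every retained cell.

Within a tuple, label the observations by their cells. Then $|s_i-s_{i'}|\ge c|i-i'|/(kb^2)$, so
\[
\prod_{i'\ne i}|s_i-s_{i'}|\ge\Big(\frac c{kb^2}\Big)^ki!\,(k-i)!\ge\Big(\frac c{2eb^2}\Big)^k.
\]
By (\ref{dd}), the weights (\ref{basic}) for this tuple are bounded by $C^k$. Their average over the tuples satisfies (\ref{constraints}). Its squared norm is at most $C_1^k/N$, where $C_1>1$ depends only on $c_0$. The least-norm solution obeys the same bound.

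Choose $\epsilon_0\le1/(4\log C_1)$. Then (\ref{count}) gives $\|w(b,k)\|^2\le Ce^{j^2/4}/N\le C\varrho_n^2$. Raising $b$ to the next observed radius leaves the weights unchanged and lowers the bias term. Since $\lambda=O_p(1)$, the result follows. \qed

\subsection{A bound on the information in the sample}

The next lemma supplies the lower bounds under Assumption~\ref{a4}. Let $m$ be absolutely continuous, with $m(-\infty)=0$ and $\int|m'|\le1/2$. Let $V$ have density $|m'|$ away from zero, with the remaining mass at zero. Let $Y^*$ have conditional mean $u\sgn m'(V)$ when $V\ne0$, and zero when $V=0$. Then
\[
E[Y^*1\{V\le v\}]=u\,m(v),\qquad\theta_0=u\,m(\infty).
\]
Let $P_u$ be the law of the sample when $\gamma_0$ is uniform on the unit sphere. For $W\sim N(0,1)$, put $\mu_j(x)=E[W^jm(W/x)]$.

\begin{lemma}\label{info}
Under Assumption~\ref{a4}, fix an integer $K>2/\eta$. Uniformly in $m$ and $u\in[0,1]$,
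\[
KL(P_u\|P_0)\le Cn\max_{i\le1,\;j\le K}\ \sup_{1/x\in\supp H}\big|x^j\mu_i^{(j)}(x)\big|^2+o(1).
\]
\end{lemma}

\begin{proof}
Reveal the scales $\sigma_i$, which can only increase the divergence. Let $G$ be the distribution function of $V$. Let $\langle\cdot\rangle$ denote the $P_u$-posterior mean over $\gamma$ given the first $n-1$ observations.

The law of $(\sigma_i,Z_i,D_i)_{i\le n}$ does not depend on $u$. Under $P_0$, the selected outcomes are conditionally independent fair signs. Apply the chain rule to $Y_1,\dots,Y_n$. The $i$th term is at most the expected square of the conditional mean of $Y_i$, and conditioning on all the other outcomes can only increase this. By exchangeability,
\[
KL(P_u\|P_0)\le n\,E\left[\frac{\langle m(Z_n^\top\gamma)\rangle^2}{\langle G(Z_n^\top\gamma)\rangle}\right].
\]
We have $|m|\le G\le1$ and $G(v)\ge\frac12 1\{v\ge0\}$. So the ratio is at most one, and its denominator is at least $1/8$ unless $\langle\sgn(\zeta_n^\top\gamma)\rangle<-1/2$. Thus
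\begin{equation}\label{two}
n^{-1}KL(P_u\|P_0)\le8E\big[\langle m(Z_n^\top\gamma)\rangle^2\big]+4^KE\big[\langle\sgn(\zeta_n^\top\gamma)\rangle^{2K}\big].
\end{equation}

Let $\gamma_1,\gamma_2,\dots$ be conditionally independent posterior draws. They are independent of $(\sigma_n,\zeta_n)$. Given the instruments, the outcomes take at most $3^n$ values $y$. The posterior $\pi_y$ and the prior $\pi$ satisfy $P[y]\pi_y\le\pi$. So the conditional law of $(\gamma_1,\gamma_2)$ is at most $\sum_y\pi\otimes\pi_y$. With $\epsilon_n=2\sqrt{n/l}$, the spherical tail bound gives
\[
P[|\gamma_1^\top\gamma_2|>\epsilon_n]\le2\cdot3^ne^{-2n}.
\]

Let $m_j(r)$ be the $j$th coefficient of $m(rW)$ in the orthonormal Hermite basis. Mehler's formula gives
\[
E\big[\langle m(Z_n^\top\gamma)\rangle^2\big]=E\sum_jm_j(\sigma_n)^2(\gamma_1^\top\gamma_2)^j
\le E\sum_{j\le K}m_j(\sigma_n)^2+\epsilon_n^K+Ce^{-cn}.
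\]
For $j\le K$, $m_j(1/x)$ is a fixed linear combination of $\mu_0(x),\dots,\mu_K(x)$. Differentiating $\mu_j(x)=x^{j+1}\int v^jm(v)\phi(xv)\,dv$ gives $\mu_{j+2}=(j+1)\mu_j-x\mu_j'$. The sum over $j\le K$ is therefore bounded by a constant times the maximum in the lemma.

The last expectation in (\ref{two}) equals $E\prod_{i\le2K}\sgn(\zeta_n^\top\gamma_i)$. Condition on draws whose pairwise inner products are at most $\epsilon_n$ in absolute value. By diagonal dominance, the vector $(\zeta_n^\top\gamma_i)_i$ has the law of $(1-2K\epsilon_n)^{1/2}\omega+\omega'$. Here $\omega$ is standard normal, and $\omega'$ is an independent centred normal vector whose coordinates have variance $2K\epsilon_n$. Given $\omega'$, the expected product of signs is at most $C\prod_i|\omega_i'|$. H\"older's inequality bounds the mean of this by $C\epsilon_n^K$. Finally, $n\epsilon_n^K\to0$.
\end{proof}

\subsection{Proof of Theorem~\ref{muntz}}

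\emph{Sufficiency.} Fix $A,\epsilon>0$. I claim that there are finitely many positive $r_j\in\supp H$ and real $q_j$ such that $\kappa_0(v)=\sum_jq_j\Phi(-v/r_j)$ satisfies
\begin{equation}\label{approx}
|\kappa_0(v)-1|\le\epsilon+1\{|v|\ge A\}\quad\text{for all }v.
\end{equation}
If the support is unbounded, take one large $r_j$ and $q_j=2$.

Suppose that the support is bounded, with maximum $\bar r$. Let $h\in L^\infty(0,\infty)$ be orthogonal to $\phi(\cdot/r)$ for every positive $r\in\supp H$. The function $z\mapsto\int_0^\infty h(v)e^{-zv^2/2}dv$ is bounded and analytic on $\operatorname{Re}z>\bar r^{-2}/2$, and it vanishes at each $r^{-2}$. By (\ref{criterion}), these zeros violate the Blaschke condition for that half-plane. Hence the function is zero, and so is $h$. By the Hahn--Banach theorem, the functions $\phi(\cdot/r)$ span a dense subspace of the even functions in $L^1(\mathbb R)$. Choose $\sum_jq_jr_j^{-1}\phi(v/r_j)$ within $\epsilon$ of $1\{A\le|v|\le A+1\}$ in $L^1$. Integrating over $(v,\infty)$ gives (\ref{approx}).

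Approximate each point mass at $r_j$ by a continuous density with respect to $H$. This gives a bounded continuous $\psi$ such that $E[\psi(\sigma)\Phi(-v/\sigma)]$ is uniformly within $\epsilon$ of $\kappa_0(v)$. Use the weights $w_i=\psi(R_i)/n$. Since $R/\sigma\to1$ in probability, the mean of $\kappa(v)$ is within $\epsilon+o(1)$ of $\kappa_0(v)$, uniformly in $v$. Its variance is $O(1/n)$. In Lemma~\ref{moments} we therefore have $E[\Delta]\le C(\epsilon+A^{-p})+o(1)$, uniformly over $\Psi_n$. Letting $\epsilon\to0$ and $A\to\infty$ slowly with $n$ proves uniform consistency.

\emph{Necessity.} Suppose that the sum is finite. Let $z_i=r_i^{-2}$, where the $r_i$ are the positive support points. Since $\sum_i1/z_i<\infty$, the product
\[
\mathcal B(z)=\prod_i\frac{z_i-z}{z_i+z+2}
\]
is analytic and bounded by one on $\operatorname{Re}z>-1$, and $\mathcal B(0)>0$. Take $K$ from Lemma~\ref{info} and an integer $M\ge p/2$. Set
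\[
L(z)=1-\Big\{1-\big(\mathcal B(z)/\mathcal B(0)\big)^{K+1}(1+z/2)^{-3}\Big\}^M.
\]
Then $L$ has a zero of order greater than $K$ at every $z_i$, and $L(z)=1+O(z^M)$ at the origin. Also $|L(z)|\le C(1+|z|)^{-3}$ on the half-plane. Laplace inversion along $\operatorname{Re}z=-1/2$ gives
\[
L(z)=\int_0^\infty g(y)e^{-zy/2}dy,\qquad |g(y)|+|g'(y)|\le Ce^{-y/4},
\]
for a real, continuously differentiable $g$. Moreover $\int g=1$, and $\int y^jg(y)\,dy=0$ for $1\le j<M$.

Define
\[
m(v)=\frac12\int_0^{v^2}\big\{(1-y/v^2)^{-1/2}+\sgn v\big\}\,g(y)\,dy.
\]
Then $m(-\infty)=0$ and $m(\infty)=1$. Rescaling $y$ by $v^2$ and differentiating gives
\[
vm'(v)=\int_0^{v^2}(1-y/v^2)^{-1/2}\,(yg(y))'\,dy+v|v|\,g(v^2).
\]
The right side is $O(v^2)$ near zero. The function $(yg)'$ decays exponentially, and its moments of orders $0,\dots,M-1$ vanish. Taylor expansion of $(1-y/v^2)^{-1/2}$ on $y\le v^2/2$ thus shows that the right side is $O(|v|^{-2M})$ at infinity. So $|m'(v)|\le C(1+|v|)^{-2M-1}$, and a small fixed multiple of $m$ generates models in $\Psi_n$.

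For $z\ge0$ we have
\[
E\big[(1-z/W^2)^{-1/2}1\{W^2>z\}\big]=e^{-z/2},\qquad
E\big[|W|1\{W^2>z\}\big]=2\phi(\sqrt z).
\]
Hence $\mu_0(x)=L(x^2)/2$ and $\mu_1(x)=L(x^2)/\sqrt{2\pi}$. Both vanish, with their first $K$ derivatives, whenever $1/x\in\supp H$. Lemma~\ref{info} gives $KL(P_u\|P_0)\to0$ uniformly in $u$. Now apply (\ref{testing}) with $u_0=1$ and a constant $\delta$. \qed

\subsection{Proof of Theorem~\ref{gauss}}

One rational function supplies both the weights and the least favourable model. Let $\mathfrak m$ be the probability measure on $[A_1,A_2]$ with density proportional to $\{(y^2-A_1^2)(A_2^2-y^2)\}^{-1/2}$. Put
\[
q(y,z)=\log\Big|\frac{y+z}{y-z}\Big|,\qquad\Pi(z)=\int q(y,z)\,\mathfrak m(dy).
\]
After substitution for $y^2$, the Stieltjes transform of the arcsine law gives
\[
\int\frac{2y}{y^2-z^2}\,\mathfrak m(dy)=\frac C{\{(A_1^2-z^2)(A_2^2-z^2)\}^{1/2}}.
\]
In the upper half-plane, $\Pi$ is the real part of the primitive of this function that vanishes at zero. The boundary values of the function on $(A_1,A_2)$ are purely imaginary. So $\Pi$ equals a constant $\Pi_0>0$ on $[A_1,A_2]$. It is odd on the real line, and $\Pi(a)=2\rho^*\Pi_0$.

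For $j=0,\dots,k$, let $I_j$ be the interval between the quantiles of $\mathfrak m$ of orders $(j+\frac14)/(k+1)$ and $(j+\frac34)/(k+1)$. The distribution function of $\mathfrak m$ is H\"older continuous of order $1/2$. Hence $|I_j|\ge c/k^2$, and any points $\alpha_j\in I_j$ satisfy $|\alpha_i-\alpha_j|\ge c(i-j)^2/k^2$. For such points define
\[
L(z)=\frac{\prod_{j=2}^k(\alpha_j-z)}{\prod_{j=0}^k(\alpha_j+z)}=\sum_{j=0}^k\frac{d_j}{z+\alpha_j},\qquad
\Lambda(y)=\sum_{j=0}^kd_je^{-\alpha_jy}.
\]
Thus $L$ is the Laplace transform of $\Lambda$.

\begin{lemma}\label{nodes}
As $k\to\infty$, uniformly over the choice of the $\alpha_j$:
\begin{enumerate}
\item[(i)] $|\Lambda(y)|\le C$ for $y\ge0$;
\item[(ii)] $L(z)=e^{-k\Pi(z)+o(k)}$ uniformly on compact subsets of $(-A_1,A_1)$;
\item[(iii)] $|L(z)|\le e^{-k\Pi_0+o(k)}$ for complex $z$ within $1/k$ of $[A_1,A_2]$;
\item[(iv)] $\max_j|d_j|\le e^{k\Pi_0+o(k)}$.
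\end{enumerate}
\end{lemma}

\begin{proof}
On the imaginary axis $|L(z)|\le(A_1^2+|z|^2)^{-1}$, so (i) follows by Fourier inversion. The empirical law of the $\alpha_j$ converges to $\mathfrak m$, which gives (ii).

For $z$ near $[A_1,A_2]$, the truncated kernel $q\wedge M$ is uniformly continuous. Its averages over the $\alpha_j$ therefore converge uniformly to $\int(q\wedge M)\,d\mathfrak m$. By the H\"older property, this integral converges uniformly to $\Pi$ as $M\to\infty$. In particular $\Pi$ is continuous there. Since $q\ge q\wedge M$, (iii) follows.

Finally, $\log|d_i|=\sum_{j\ne i}q(\alpha_j,\alpha_i)+O(1)$. By the spacing bound, truncation lowers this sum by at most
$2\sum_{j=1}^k(C+2\log(k/j)-M)_+\le Cke^{-M/2}$.
This gives (iv).
\end{proof}

\emph{Achievability.} Take $k=\lfloor\log n/(2\Pi_0)\rfloor$. Since $R/\sigma=1+O_p(l^{-1/2})$, each event $\{a+R^{-2}\in I_j\}$ has probability at least $c/k^2$. With probability tending to one, there are thus at least $cn/k^2$ disjoint tuples of observations with $\alpha_j:=a+R_j^{-2}\in I_j$ for $j=0,\dots,k$. For each tuple put
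\[
w_j=\frac{2d_jR_j}S,\qquad S=\sum_jd_jR_j=\frac2\pi\int_0^\infty L(x^2-a)\,dx.
\]
The function $L$ is positive on $[-a,0]$, and $|L(z)|\le(A_1+z)^{-2}$ for $z\ge0$. By (ii), $S=e^{k\Pi(a)+o(k)}=n^{\rho^*+o(1)}$. By (iv), $|w_j|\le n^{1/2-\rho^*+o(1)}$. The final weights are the average over the tuples. They satisfy $\sum_iw_i=2$,
\[
\|w\|\le n^{-\rho^*+o(1)}\qquad\text{and}\qquad\sum_i|w_i|\le n^{1/2+o(1)}.
\]

Replacing the law of $\xi$ by $N(0,1)$ in (\ref{kappa}) changes $\kappa$ by at most $C\sum_i|w_i|/l$, which is $O(n^{-1/2})$. After this replacement, each tuple has $\kappa(0)=1$ and
\[
-\kappa'(v)=\sqrt{2/\pi}\;S^{-1}e^{av^2/2}\Lambda(v^2/2).
\]
By (i), the averaged function satisfies $|\kappa(v)-1|\le n^{-\rho^*+o(1)}|v|e^{av^2/2}$. Integration by parts and (\ref{tail}) give
\[
E\big[(1+|U|)\,|V|e^{aV^2/2}1\{|V|\le\log n\}\big]\le B\int_0^{\log n}(1+av^2)\,dv=n^{o(1)}.
\]
For $|V|>\log n$, use $|\kappa|\le\sum_i|w_i|$. By (\ref{tail}), this region contributes less than any power of $n$. Hence $\Delta\le n^{-\rho^*+o(1)}$, and Lemma~\ref{moments} applies.

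\emph{The bound.} Fix $\epsilon'>0$. Take $k=\lceil(1+\epsilon')\log n/(2\Pi_0)\rceil$ and any $\alpha_j\in I_j$. Put
\[
F(x)=L(a+x^2)=\int_0^\infty ve^{-(a+x^2)v^2/2}\Lambda(v^2/2)\,dv,\qquad
\vartheta=\int_0^{1/r_2}F(x)\,dx.
\]
The function $F$ is positive and decreasing on $[0,1/r_2]$. Thus $\vartheta/F(0)\le1/r_2$, and (ii) gives $\vartheta=n^{-(1+\epsilon')\rho^*+o(1)}$. Define $m$ by $m(-\infty)=0$ and
\[
m'(v)=\Big\{\sqrt{\pi/2}\,\sgn v+\frac\vartheta{F(0)}|v|\Big\}e^{-av^2/2}\Lambda(v^2/2).
\]
Then $m(\infty)=2\vartheta$. By (i), $\int_{|v|\ge t}|m'|\le Ce^{-at^2/2}$. So a small fixed multiple of $m$ generates models in $\Psi_n$.

Using $\Phi(xv)-\frac12=v\int_0^x\phi(yv)\,dy$, we find
\begin{align*}
\mu_0(x)&=\int m'(v)\Phi(-xv)\,dv=\vartheta-\int_0^xF=-\int_{1/r_2}^xF,\\
\mu_1(x)&=\int m'(v)\phi(xv)\,dv=\sqrt{2/\pi}\,\frac\vartheta{F(0)}F(x).
\end{align*}
On $[1/r_2,1/r_1]$, (iii) and Cauchy's estimate bound both functions and their first $K$ derivatives by $e^{-k\Pi_0+o(k)}=n^{-(1+\epsilon')/2+o(1)}$. Lemma~\ref{info} gives $KL(P_u\|P_0)\to0$ uniformly in $u$. Apply (\ref{testing}) with $u_0=1$ and $\delta$ a fixed multiple of $\vartheta$, and choose $\epsilon'<\epsilon/\rho^*$. \qed

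\section*{References}
\small
\begin{list}{}{\setlength{\leftmargin}{1.5em}\setlength{\itemindent}{-1.5em}\setlength{\itemsep}{0pt}}
\item Andrews, D. W. K., and M. M. A. Schafgans (1998). Semiparametric estimation of the intercept of a sample selection model. \emph{Review of Economic Studies} 65, 497--517.
\item Armstrong, T. B., and M. Koles\'ar (2018). Optimal inference in a class of regression models. \emph{Econometrica} 86, 655--683.
\item Arulampalam, W., V. Corradi and D. Gutknecht (2023). Intercept estimation in nonlinear selection models. \emph{Econometric Theory}, doi:10.1017/S0266466623000105.
\item Ball, K. (1997). An elementary introduction to modern convex geometry. In \emph{Flavors of Geometry}. Cambridge University Press.
\item Ben-Tal, A., and M. Teboulle (1990). A geometric property of the least squares solution of linear equations. \emph{Linear Algebra and its Applications} 139, 165--170.
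\item Cattaneo, M. D., M. Jansson and X. Ma (2019). Two-step estimation and inference with possibly many included covariates. \emph{Review of Economic Studies} 86, 1095--1122.
\item Celentano, M., and M. J. Wainwright (2023). Challenges of the inconsistency regime: novel debiasing methods for missing data models. arXiv:2309.01362.
\item Chamberlain, G. (1986). Asymptotic efficiency in semi-parametric models with censoring. \emph{Journal of Econometrics} 32, 189--218.
\item Chamberlain, G., and G. Imbens (2004). Random effects estimators with many instrumental variables. \emph{Econometrica} 72, 295--306.
\item Chen, X., L. Liu and R. Mukherjee (2024). Method-of-moments inference for GLMs and doubly robust functionals under proportional asymptotics. arXiv:2408.06103.
\item Cook, J. R., and L. A. Stefanski (1994). Simulation-extrapolation estimation in parametric measurement error models. \emph{Journal of the American Statistical Association} 89, 1314--1328.
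\item Diaconis, P., and D. Freedman (1987). A dozen de Finetti-style results in search of a theory. \emph{Annales de l'Institut Henri Poincar\'e B} 23, 397--423.
\item Goh, C. (2018). Rate-optimal estimation of the intercept in a semiparametric sample-selection model. arXiv:1710.01423.
\item Heckman, J. J. (1979). Sample selection bias as a specification error. \emph{Econometrica} 47, 153--161.
\item Heckman, J. J. (1990). Varieties of selection bias. \emph{American Economic Review} 80, 313--318.
\item Khan, S., and E. Tamer (2010). Irregular identification, support conditions, and inverse weight estimation. \emph{Econometrica} 78, 2021--2042.
\item Lewbel, A. (2007). Endogenous selection or treatment model estimation. \emph{Journal of Econometrics} 141, 777--806.
\item Lewbel, A. (2012). Using heteroscedasticity to identify and estimate mismeasured and endogenous regressor models. \emph{Journal of Business and Economic Statistics} 30, 67--80.
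\item Li, K.-C., and N. Duan (1989). Regression analysis under link violation. \emph{Annals of Statistics} 17, 1009--1052.
\item Matheron, G. (1965). \emph{Les variables r\'egionalis\'ees et leur estimation}. Masson.
\item Pan, Z. (2023). On semiparametric estimation of the intercept of the sample selection model: a kernel approach. arXiv:2302.05089.
\item Polyanskiy, Y., and Y. Wu (2019). Dualizing Le Cam's method for functional estimation, with applications to estimating the unseens. arXiv:1902.05616.
\item Rudin, W. (1987). \emph{Real and Complex Analysis}, 3rd ed. McGraw-Hill.
\item Ruud, P. A. (1986). Consistent estimation of limited dependent variable models despite misspecification of distribution. \emph{Journal of Econometrics} 32, 157--187.
\item Saff, E. B., and V. Totik (1997). \emph{Logarithmic Potentials with External Fields}. Springer.
\item Sawaya, K., Y. Uematsu and M. Imaizumi (2024). High-dimensional single-index models: link estimation and marginal inference. arXiv:2404.17812.
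\item Stone, C. J. (1980). Optimal rates of convergence for nonparametric estimators. \emph{Annals of Statistics} 8, 1348--1360.
\item Zhu, Y. (2014). High-dimensional semiparametric selection models: estimation theory with an application to the retail gasoline market. arXiv:1411.0800.
\end{list}

\end{document}
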